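# Matching Full Retraining with Few Updates: Minimax Regret and Exact Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deployed models are retrained far less often than new data arrive. Sima, Wu, Grama, and Szpankowski showed that if the learning curve is at most $Ct^{-\alpha}$ with $\alpha<1$, then $S$ updates over $T$ rounds give risk $O(T^\beta)$, where $\beta=(1-\alpha)/(1-\alpha^{S+1})$. About $S_\star=\log\log T/\log(1/\alpha)$ updates therefore attain the rate of full retraining. How much is lost by skipping the other updates? We characterize the minimax *regret* to full retraining for every budget and every non-increasing bound on the learning curve, even when the curve is non-monotone and has an unknown floor. For power laws, the regret is of order $T^\beta/(1+(S-S_\star)_+)$, up to an additive constant. Thus $S_\star+O(1/\varepsilon)$ updates replace the earlier constant factor by $1+\varepsilon$. We also compute the minimax risk to within an additive error of one. Finally, for two-sided power laws with unknown $\alpha$, one extra update attains the known-exponent risk, including its leading constant. For every fixed positive budget, omitting this update costs a polynomial factor.

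## 1 Introduction

A learning system in service keeps collecting data, but it benefits from those data only when it is retrained. Each retraining must be computed, validated, and deployed, so the system usually predicts with an outdated model. This leads to a basic question: *with a given number of updates, how close can one come to a model that is retrained after every observation?*

Sima et al. (2026) study this question for an i.i.d. stream of $T$ examples and a black-box training oracle that may be called $S$ times. The oracle is described by its learning curve $\bar L(t)$, the expected loss after training on $t$ examples. Full retraining has risk $R_{\rm full}=\sum_{t<T}\bar L(t)$. Their main result, Theorem 3.3, assumes $\bar L(t)\le Ct^{-\alpha}$ with $0<\alpha<1$. It gives a schedule with risk $O(T^\beta)$, which is $O(T^{1-\alpha})$ once $S\ge S_\star$, where

$$\beta=\frac{1-\alpha}{1-\alpha^{S+1}},\qquad S_\star=\frac{\log\log T}{\log(1/\alpha)}.$$

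They prove a lower bound of the same order for fixed schedules, and for adaptive rules under a conditional lower bound on the curve.

This settles the order of the risk, but it permits a loss of the same order as $R_{\rm full}$ itself. Their schedule does incur such a loss, however large the budget is (Remark 3.4). It also requires the value of $\alpha$. We study the finer quantity $\mathrm{Risk}-R_{\rm full}$, which we call the *regret to full retraining*.

**Our Contributions.** We first drop the power-law assumption. Theorem 3.1 determines the minimax regret under an arbitrary non-increasing envelope, up to universal constants, for all $S$ and $T$. The upper bound uses a randomly shifted schedule. The lower bound covers all adaptive randomized rules and all choices of training subsets.

Theorem 3.3 evaluates this characterization for power laws. Under the hypothesis of Sima et al., it strengthens their bound $O(T^\beta)$ to

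$$\mathrm{Risk}\le R_{\rm full}+O\!\left(\frac{T^\beta}{1+(S-S_\star)_+}\right),$$

and shows that the remainder has the optimal order, up to an additive constant. The trade-off therefore has two phases. The first $S_\star$ updates reduce the exponent, and $k$ further updates divide the regret by a factor of order $k$.

Theorem 3.5 gives the minimax risk to within one unit of loss. It also identifies the least budget that achieves a ratio of $1+\varepsilon$, including the additive constant in that budget. Theorems 3.6 and 3.7 then show that one additional update compensates for an unknown exponent, and that this update is necessary.

**Related Work.** The model and the closest results are due to Sima et al. (2026). Grids with $O(\log\log T)$ points appeared earlier in bandit problems (Cesa-Bianchi et al., 2013; Perchet et al., 2016). Ma et al. (2026) find the leading coefficient of $\log\log T$ needed for near-optimal rates in kernelized bandits. Other work studies switching budgets (Altschuler & Talwar, 2018; Sherman & Koren, 2021) and externally imposed batches (Qiao & Wu, 2026). These papers compare with a best action, whereas our comparator is the same oracle called in every round. Under logarithmic loss, the analogous regret is the overhead of block-wise prequential coding (Blier & Ollivier, 2018). Jiang & Ma (2024, 2025) establish a polynomial price for an unknown margin parameter in batched bandits. Our Theorem 3.7 follows their idea of examining the first batch.

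Several of our tools have classical sources. Using one random shift for all sampling times comes from systematic sampling (Madow, 1949). Stationarity conditions like ours arise in inspection scheduling (Barlow et al., 1963) and one-sided quantization (Reznik, 2026). For power densities, quantization problems are known to reduce to scalar recursions (Fort & Pagès, 2002; Jourdain & Pagès, 2020). We analyze our recursion through its escape rate, a standard construction in dynamics (Milnor, 2006).

## 2 Problem Formulation

An *environment* $\mathsf E$ consists of a distribution $\mu$ on $\mathcal X\times\mathcal Y$, a loss with values in $[0,1]$, and an oracle $\mathcal O$ that maps datasets to predictors. The examples $(X_t,Y_t)$ are i.i.d. from $\mu$.

> **Protocol 1** Online prediction with $S$ updates
>
> Deploy $\mathcal O(\emptyset)$. For $t=1,\dots,T$:
> 1. Predict on $X_t$, observe $Y_t$, and incur the loss.
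> 2. If fewer than $S$ updates have been made, the rule $\Phi$ may call $\mathcal O$ on a subset of the first $t$ examples and deploy the result.

The rule may be adaptive and randomized, but it accesses the oracle only through updates. Its expected total loss is $\mathrm{Risk}(\Phi,\mathsf E)$. All rules constructed in this paper train on full prefixes.

**Learning curves.** Let $L(t)$ be the population risk of the oracle's output on the first $t$ examples, and let $\bar L(t)=\mathbb E L(t)$. If the oracle is randomized, its seed for each prefix is drawn independently in advance. Define

$$R_{\rm full}(\mathsf E)=\sum_{t=0}^{T-1}\bar L(t),\qquad \mathrm{Reg}(\Phi,\mathsf E)=\mathrm{Risk}(\Phi,\mathsf E)-R_{\rm full}(\mathsf E).$$

For a set $\sigma$ of update times, let $\sigma(u)$ be the last update time not exceeding $u$, or $0$ if there is none. A full-prefix schedule chosen independently of the data has risk $\mathbb E\sum_{u=0}^{T-1}\bar L(\sigma(u))$.

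**Envelopes.** An *envelope* is a non-increasing function $f:[0,\infty)\to[0,1]$. The class $\mathcal P(f)$ contains all environments with $\bar L(t)\le f(t)$ for $0\le t<T$. The larger class $\mathcal P^+(f)$ requires only

$$L_\infty\le \bar L(t)\le L_\infty+f(t),\qquad 0\le t<T,$$

for some unknown $L_\infty\ge0$. This floor represents the irreducible loss in empirical scaling laws (Hoffmann et al., 2022). We study

$$\mathrm{Risk}_{S,T}(f)=\inf_\Phi\sup_{\mathsf E\in\mathcal P(f)}\mathrm{Risk}(\Phi,\mathsf E),\qquad 
\mathrm{Reg}_{S,T}(f)=\inf_\Phi\sup_{\mathsf E\in\mathcal P^+(f)}\mathrm{Reg}(\Phi,\mathsf E).$$

We write $f_{\alpha,C}(t)=\min\{1,Ct^{-\alpha}\}$ and $n=S+1$. Logarithms are natural. Unless stated otherwise, constants in $O$, $\lesssim$, and $\asymp$ depend only on $\alpha$ and $C$.

## 3 Main Results

We begin with schedules chosen before any data arrive. Section 3.2 treats rules that use the observed losses.

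### 3.1 Fixed-Design Schedule

A *grid* is a real sequence $0=\tau_0<\dots<\tau_{S+1}$ with $\tau_{S+1}\ge T$ whose widths $d_i=\tau_{i+1}-\tau_i$ are non-decreasing. With $f_T(t)=f(t)\mathbf 1\{t<T\}$, define

$$D(\tau,f)=\sum_{i=0}^S d_i\big(f_T(\tau_i)-f_T(\tau_{i+1})\big),\qquad D_{S,T}(f)=\inf_\tau D(\tau,f).$$

Thus $D(\tau,f)$ is the gap between the upper and lower Riemann sums of $f_T$.

To turn a grid into a schedule, put $k_{-1}=1$, $k_i=\lceil d_i\rceil$, and $t_i=k_0+\dots+k_{i-1}$. Draw a single $U$ uniformly from $[0,1)$ and set

$$\sigma_i=t_i+\lfloor Uk_{i-1}\rfloor,\qquad 0\le i\le S+1. \tag{1}$$

The *shifted schedule* updates at those of $\sigma_1,\dots,\sigma_S$ that are below $T$. The following theorem is proved in Appendix A.

**Theorem 3.1.** *For every envelope $f$ and all $S\ge0$ and $T\ge1$,*

$$\tfrac18D_{S,T}(f)-\tfrac14\ \le\ \mathrm{Reg}_{S,T}(f)\ \le\ \tfrac32D_{S,T}(f).$$

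*The shifted schedule of any grid $\tau$ has regret at most $\frac32D(\tau,f)$ throughout $\mathcal P^+(f)$. The lower bound holds in a single realizable environment with an ERM oracle and a non-increasing learning curve, even if that environment is known to the rule.*

*Sketch of Proof.* The $i$-th update is uniform on a window of $k_{i-1}$ rounds. Its first $k_{i-1}$ predictions therefore cost, in expectation, what full retraining pays on that window. Only the growth of the widths remains to be paid for. For the lower bound, we place a mixture of linear ramps below $f$. Sorting and doubling the epoch lengths of any schedule produces a grid whose gap is controlled by the regret on this curve. $\square$

**Remark 3.2.** Taking $f\equiv1$ gives regret at most $3T/(2(S+1))$ for every oracle. The random shift is essential. Against a deterministic fixed full-prefix schedule, the curve may equal $f$ at time $0$ and at the update times, and vanish elsewhere. The regret is then at least $\sum_{t<T}f(t)-(S+1)$.

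For power laws, a suitable grid comes from a scalar recursion. Given $0<a\le1$ and $N>1$, let

$$\varphi_a(z)=\log\big(1-a+ae^{z/a}\big).$$

Define $z_0>0$ and the *$(a,N)$-knots* $1=x_0<\dots<x_n=N$ by

$$z_{k+1}=\varphi_a(z_k),\qquad \sum_{k=0}^{n-1}z_k=a\log N,\qquad \frac{x_{n-k}}{x_{n-k-1}}=e^{z_k/a}\quad(0\le k<n). \tag{2}$$

The sum increases continuously from $0$ to $\infty$ with $z_0$. Hence the solution is unique and can be found by bisection. The next theorem is proved in Appendix C.

**Theorem 3.3.** *Let $f=f_{\alpha,C}$. The following hold for all $T\ge T_0(\alpha,C)$ and all $S\ge0$.*

*(i) **Power-law regime.** If $0<\alpha<1$, then*

$$1+\mathrm{Reg}_{S,T}(f)\asymp 1+\frac{T^\beta}{1+(S-S_\star)_+}.$$

*The upper bound also holds without the additive ones.*

*(ii) **Logarithmic regime.** If $\alpha=1$, then*

$$1+\mathrm{Reg}_{S,T}(f)\asymp 1+(S+1)\big(T^{1/(S+1)}-1\big)-\log T.$$

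*Both upper bounds are attained by the shifted schedule of $\tau_i=x_i-1$, where $x_i$ are the $(\alpha,T+1)$-knots. This schedule uses neither $C$ nor $L_\infty$.*

*Sketch of Proof.* For $\alpha<1$, both bounds reduce to estimating $T^{1-\alpha}(e^{z_0}-1)$. When $z$ is large, $\varphi_\alpha$ multiplies it by roughly $1/\alpha$, which produces the exponent $\beta$. When $z$ is small, $\varphi_\alpha$ decreases $1/z$ by roughly a constant, which produces the factor $1/(S-S_\star)$. $\square$

**Remark 3.4.** Whenever $R_{\rm full}\gtrsim T^{1-\alpha}$, part (i) gives risk $(1+o(1))R_{\rm full}$ as soon as $S-S_\star\to\infty$. The weighted schedule of Sima et al. (2026, Eq. (5)) does not have this property. In their notation, $T=\lambda T^\beta r_S^\alpha$ and $\lambda\ge\alpha^{-\alpha/(1+\alpha)}$ for $S\ge1$. Their last checkpoint thus satisfies $r_S\le\alpha^{1/(1+\alpha)}T$, which forces regret $\Omega(T^{1-\alpha})$ on the curve $t^{-\alpha}$ at every budget. Theorem 3.3 also shows that bounded regret takes order $T^{1-\alpha}$ updates when $\alpha<1$, and order $\log^2T$ updates when $\alpha=1$.

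The same knots determine the minimax risk. To describe its limit, define the escape rate

$$G_\alpha(z)=\lim_{k\to\infty}\alpha^k\varphi_\alpha^{\circ k}(z),\qquad 0<\alpha<1.$$

This is an increasing bijection of $[0,\infty)$ by Lemma B.2. The proof of the next result is in Appendix D.

**Theorem 3.5.** *Let $f=f_{\alpha,C}$ with $0<\alpha\le1$. Suppose $t_C:=C^{1/\alpha}<T$, and put $N=T/t_C$.*

*(i) **Minimax risk.** Let $z_k$ and $x_i$ solve (2) with $a=\alpha$. For every $S\ge0$,*

$$0\le \mathrm{Risk}_{S,T}(f)-t_C(1+V)\le1,\qquad 
V=\begin{cases}\dfrac{N^{1-\alpha}e^{z_0}-e^{z_n}}{1-\alpha},&\alpha<1,\\[2mm] n(N^{1/n}-1),&\alpha=1.\end{cases}$$

*The update times $\lceil t_Cx_i\rceil$, $1\le i\le S$, achieve the upper bound.*

*(ii) **Exact budget.** Fix $C$ and $\alpha<1$, and let $R_f=\sum_{t<T}f(t)$. If $T\to\infty$ and $(1-\alpha)\alpha^{S+1}\log T\to\lambda\in[0,\infty)$, then*

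$$\mathrm{Risk}_{S,T}(f)/R_f\to\exp\big(G_\alpha^{-1}(\lambda)\big).$$

*For fixed $\varepsilon>0$, the least $S$ with $\mathrm{Risk}_{S,T}(f)\le(1+\varepsilon)R_f$ is $\lceil S_\star+\kappa_\alpha(\varepsilon)+o(1)\rceil$, where*

$$\kappa_\alpha(\varepsilon)=\log_{1/\alpha}\frac{\alpha(1-\alpha)}{G_\alpha(\log(1+\varepsilon))}.$$

*Moreover, $\kappa_\alpha(\varepsilon)\sim\dfrac{2\alpha}{(1-\alpha)\varepsilon}$ as $\varepsilon\to0$.*

*Sketch of Proof.* Recursion (2) is the stationarity condition for the upper Riemann sum of $x^{-\alpha}$. At the stationary point, the costs of the epochs telescope. The identity $G_\alpha\circ\varphi_\alpha=G_\alpha/\alpha$ then turns the constraint in (2) into a geometric series. $\square$

### 3.2 Risk-Driven Update Schedule

We now remove the knowledge of $\alpha$. An early pilot update can estimate the exponent, but even a small error in an exponent may multiply the risk by an unbounded factor. On the other hand, the pilot gives the remaining schedule a head start. Algorithm 1 places the pilot so that this gain covers the estimation error at every budget.

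> **Algorithm 1** Retraining with an unknown exponent
>
> **Input:** $T$ and $S$. Put $m=\lceil\exp((\log T)^{2/3})\rceil$.
> 1. *One pilot:* set $M=m$ and update at time $m$. Let $\hat p$ be the average loss in rounds $m+1,\dots,2m$.
>
>    *Two pilots:* set $M=m^3$ and update at times $m$ and $M$. Let $\hat p$ be the average loss in rounds $m+1,\dots,M$ minus the average loss in rounds $M+1,\dots,2M$.
> 2. At time $2M$, set $a=\log(1/\hat p)/\log m+(\log T)^{-1/2}$. If this is undefined or outside $(0,1)$, set $a=1/2$. Compute the $(a,T/M)$-knots $x_i$.
> 3. *Plain version:* plan the times $\lceil Mx_i\rceil$, $1\le i\le S$.
>
>    *Shifted version:* plan the times $M+\sigma_i$, $1\le i\le S$, using (1) for the grid $\tau_i=M(x_i-1)$.
> 4. Update at the planned times below $T$, replacing those up to $2M$ by one update at $2M$.

We assume that, with probability at least $1-1/T$,

$$c\,t^{-\alpha}\le L(t)-L_\infty\le C\,t^{-\alpha}\qquad\text{for all }m\le t<T. \tag{3}$$

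The numbers $c$ and $C$ are unknown and may depend on $T$, subject to $|\log c|,|\log C|\le(\log T)^{1/7}$. The following theorem is proved in Appendix E.

**Theorem 3.6.** *Fix $\alpha\in(0,1)$ and assume (3). As $T\to\infty$, the following hold uniformly in $S\ge0$ and in the environment.*

*(i) If $L_\infty=0$, the plain version with one pilot makes at most $S+1$ updates and has risk at most $(1+o(1))\,\mathrm{Risk}_{S,T}(f_{\alpha,C})$.*

*(ii) If $L_\infty=0$, the shifted version with one pilot makes at most $S+1$ updates and has regret at most*

$$O_\alpha\!\left(\frac{C\,T^\beta}{1+(S-S_\star)_+}\right)+T^{o(1)}.$$

*(iii) If $L_\infty$ is unknown, the shifted version with two pilots satisfies the same regret bound with at most $S+2$ updates.*

*Sketch of Proof.* With high probability, $0\le a-\alpha\le2(\log T)^{-1/2}$. The performance of the knots is governed by $a^n\log(T/M)$. For $n\le(\log T)^{1/7}$, the estimation error increases this quantity by a relative amount $O((\log T)^{-5/14})$. The head start decreases it by the larger amount $(\log T)^{-1/3}$. For greater $n$, the schedule is well into the second phase and is insensitive to the error. $\square$

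For fixed $\alpha$, assumption (3) includes that of Sima et al. (2026, Theorem 3.6), on taking $C$ of order $\log T$. Their algorithm selects its own number of updates and guarantees risk $\tilde O(T^{1-\alpha})$. Theorem 3.6 applies to every prescribed budget and preserves the leading constant. Unlike their result, it does not allow $\alpha$ to vary with $T$.

#### 3.2.1 A No Free Lunch Theorem

The pilot update cannot be removed, even for exact power laws with only two candidate exponents. The proof is in Appendix F.

**Theorem 3.7.** *Fix $S\ge1$ and $0<\alpha_1<\alpha_2<1$. There exist $\delta>0$ and realizable environments $\mathsf E_1,\mathsf E_2$ with $L(t)=t^{-\alpha_j}$ for $t\ge1$ such that the following holds for all large $T$. Every rule $\Phi$ with $S$ updates satisfies*

$$\mathrm{Risk}(\Phi,\mathsf E_j)\ge T^\delta\,\mathrm{Risk}_{S,T}(f_{\alpha_j,1})$$

*for at least one $j\in\{1,2\}$.*

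*Sketch of Proof.* The environments are identical until the first update, and they require that update at polynomially different times. $\square$

## 4 Conclusion and Discussion

The worst-case cost of infrequent retraining is, up to constants, the Riemann gap of the envelope on the best grid with non-decreasing widths. For power laws, this gives the complete two-phase trade-off. The underlying recursion also gives the minimax risk and the budget for any target ratio, and an unknown exponent costs one further update.

Our lower bounds are worst-case over black-box oracles, so a particular oracle may admit a better rule. Theorem 3.6 is asymptotic and needs two-sided control of the realized curve. We have not shown that its second pilot is necessary when the floor is unknown. Extending the regret characterization to drifting distributions remains open.

## A Proof of Theorem 3.1

**Lemma A.1.** *Let $F:[0,\infty)\to[0,\infty)$ be non-increasing, and let $0\le g(u)\le F(u)$ for integers $0\le u<T$. The shifted schedule of a grid $\tau$ satisfies*

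$$\mathbb E_U\sum_{u<T}g(\sigma(u))\le\sum_{u<T}g(u)+\tfrac32D(\tau,F).$$

*Proof.* Set $g(u)=0$ for $u\ge T$. We have $\sigma_0=0$ and $\sigma_i\ge t_i\ge\tau_i$, so $\sigma_{S+1}\ge T$ and $g(\sigma_i)\le F_T(\tau_i)$. Write $\sigma_{i+1}-\sigma_i=k_{i-1}+\xi_i$, where

$$\xi_i=(k_i-k_{i-1})+\lfloor Uk_i\rfloor-\lfloor Uk_{i-1}\rfloor\ge0.$$

Since $\mathbb E\lfloor Uk\rfloor=(k-1)/2$, we have $\mathbb E\xi_i=\frac32(k_i-k_{i-1})$. Therefore

$$\mathbb E\sum_{u<T}g(\sigma(u))\le\sum_{i=0}^Sk_{i-1}\mathbb E g(\sigma_i)+\frac32\sum_{i=0}^S(k_i-k_{i-1})F_T(\tau_i).$$

The term $k_{i-1}\mathbb Eg(\sigma_i)$ is the sum of $g$ over the integers in $[t_i,t_i+k_{i-1})$. These windows are disjoint because $k_{i-1}\le k_i$. The first sum is thus at most $\sum_{u<T}g(u)$. Since $F_T(\tau_{S+1})=0$, summation by parts turns the second sum into

$$\sum_{i=0}^S(k_i-1)\big(F_T(\tau_i)-F_T(\tau_{i+1})\big)\le D(\tau,F).\qquad\square$$

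**Lemma A.2.** *For every $g:\{0,1,\dots\}\to[0,1]$, there is a realizable environment $\mathsf E_g$ with an ERM oracle and $L(t)=g(t)$ almost surely. If $g$ is non-increasing, every rule satisfies*

$$\mathrm{Risk}(\Phi,\mathsf E_g)\ge\mathbb E\sum_{u<T}g(\sigma(u)),$$

*where $\sigma$ is its realized set of update times.*

*Proof.* Let $X$ be uniform on $[0,1)$ and let $Y=0$. Use the zero–one loss and the class of all Borel classifiers. Given a dataset with $k$ distinct inputs, the oracle predicts the majority label on each of them and $\mathbf 1\{x<g(k)\}$ elsewhere. This is an ERM with population risk exactly $g(k)$, however the dataset was selected. The predictor in round $u+1$ was trained on at most $\sigma(u)$ examples, and the example of that round is independent of the past. $\square$

**Upper bound.** Apply Lemma A.1 with $g=\bar L-L_\infty$ and $F=f$. The constant $L_\infty$ cancels in the regret.

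**Lower bound.** For $1\le s\le T$, put $p_s=f_T(s-1)-f_T(s)\ge0$. Then $\sum_sp_s\le1$. Define the non-increasing function

$$g(u)=\sum_{s=1}^Tp_s(1-u/s)_+.$$

At integers, $g(u)\le\sum_{s>u}p_s=f_T(u)$, so $\mathsf E_g\in\mathcal P(f)$. By Lemma A.2, it suffices to bound the regret of each integer schedule $0=\sigma_0<\dots<\sigma_{j+1}=T$ with $j\le S$.

For integers $v\in(\sigma_i,\sigma_{i+1}]$, let $W(v)=\sigma_{i+1}-v$. This counts the integers $u<T$ with $\sigma(u)<v\le u$. Since $g(v-1)-g(v)=\sum_{s\ge v}p_s/s$,

$$\sum_{u<T}\big(g(\sigma(u))-g(u)\big)=\sum_{s=1}^Tp_sA(s),\qquad A(s)=\frac1s\sum_{v=1}^sW(v). \tag{4}$$

Sort the epoch lengths as $e_0\le\dots\le e_j$, and set $e_i=e_j$ for $j<i\le S$. Let $\tau$ be the grid with widths $d_i=2e_i$.

Fix $s\le T$ and let $i=i(s)$ satisfy $\tau_i<s\le\tau_{i+1}$. The epochs shorter than $e_i$ have total length at most $\tau_i/2<s/2$. Hence more than half of the integers in $[1,s]$ lie in epochs of length at least $e_i$. Along an epoch of length $e$, the function $W$ takes the values $e-1,e-2,\dots,0$. Its average over any initial part of that epoch is at least $(e-1)/2$. It follows that

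$$A(s)\ge\frac{e_i-1}{4}=\frac{d_{i(s)}}8-\frac14.$$

Finally, $\sum_sp_sd_{i(s)}=D(\tau,f)$. Thus (4) is at least $D_{S,T}(f)/8-1/4$. $\square$

## B Optimal Knots for a Power Law

In Lemmas B.1–B.4, constants depend only on $a$. For $0<a\le1$ and $N>1$, define

$$V_n(a,N)=\min_{1=x_0\le\dots\le x_n=N}\ \sum_{i<n}(x_{i+1}-x_i)x_i^{-a},\qquad \Delta_n(a,N)=V_n(a,N)-\int_1^Nx^{-a}dx.$$

We also use $v_n(a,N)=N^{a-1}V_n(a,N)$, the least upper Riemann sum of $u^{-a}$ on $[1/N,1]$ with $n$ cells. Clipping a partition at the left endpoint shows that $v_n$ is non-decreasing in $N$.

**Lemma B.1.** *The minimizer is given by the $(a,N)$-knots, and its widths $d_i=x_{i+1}-x_i$ are non-decreasing. We have $V_n(1,N)=n(N^{1/n}-1)$. For $a<1$,*

$$(1-a)V_n=N^{1-a}e^{z_0}-e^{z_n},\qquad (1-a)\Delta_n=N^{1-a}(e^{z_0}-1)-a(x_1-1). \tag{5}$$

*Proof.* A minimizer exists by compactness. Its knots are distinct, since moving a repeated knot into a nonempty cell strictly lowers the sum. Differentiating in $x_i$, for $0<i<n$, gives

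$$x_{i-1}^{-a}-x_i^{-a}=a\,x_i^{-a-1}d_i.$$

By convexity, the left side is at least $a\,x_i^{-a-1}d_{i-1}$, so $d_i\ge d_{i-1}$. Multiplying the equation by $x_i^a$ gives $(x_i/x_{i-1})^a=1-a+a\,x_{i+1}/x_i$, which is (2). For $a=1$, the knots are geometric.

For $a<1$, put $H_i=x_i^{1-a}e^{z_{n-i}}$. For $0\le i<n$, (2) gives

$$H_{i+1}=x_{i+1}x_i^{-a},\qquad H_i=(1-a)x_i^{1-a}+a\,x_{i+1}x_i^{-a}.$$

Thus $H_{i+1}-H_i=(1-a)d_ix_i^{-a}$. Summing proves the first identity. The second follows from $e^{z_n}=1-a+ax_1$. $\square$

For $a<1$, write $\varphi=\varphi_a$ and $G=G_a$, and set

$$b=\frac{a\log(1/a)}{1-a},\qquad q(z)=\frac1z-\frac1{\varphi(z)}.$$

**Lemma B.2.** *The function $G$ is a continuous increasing bijection of $[0,\infty)$, and*

$$z-b\le G(z)\le z,\qquad G(\varphi(z))=G(z)/a. \tag{6}$$

*The function $q$ extends to a positive continuous function of $(a,z)\in(0,1)\times[0,\infty)$, and it is bounded in $z$. As $z\to0$,*

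$$\log_{1/a}\frac1{G(z)}\sim\frac{2a}{(1-a)z}. \tag{7}$$

*Proof.* We have $0\le z-a\varphi(z)\le a\log(1/a)$. Hence $a^k\varphi^{\circ k}$ decreases and converges uniformly, and (6) follows.

The map $\varphi$ is the cumulant generating function of $B/a$, where $B$ is Bernoulli with mean $a$. It is therefore increasing and strictly convex, with

$$\varphi(z)=z+\frac{1-a}{2a}z^2+O(z^3).$$

In particular, $\varphi(z)>z$ for $z>0$. Joint analyticity of $\varphi$ and the bound $q(z)\le1/z$ give the claims about $q$, with $q(0)=(1-a)/(2a)$.

Every positive orbit of $\varphi$ tends to infinity, so (6) implies $G(z)>0$ for $z>0$. As a limit of convex functions, $G$ is convex. Since $G(0)=0$, it is strictly increasing, and (6) makes it a bijection.

For $0<z<1$, let $j$ be the first index with $\varphi^{\circ j}(z)\ge1$. This iterate is at most $1/a$, so $G(z)\asymp a^j$. Also,

$$1/z=\sum_{k<j}q(\varphi^{\circ k}(z))+O(1).$$

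For each $\delta>0$, the number of these iterates in $[\delta,1)$ is bounded independently of $z$. Hence $1/z\sim j\,q(0)$ as $z\to0$, which proves (7). $\square$

Define

$$\gamma_n(a)=\frac{a^n}{1+a+\dots+a^{n-1}},\qquad \Gamma(\Lambda)=\frac{e^\Lambda}{1+(\log(1/\Lambda))_+}.$$

The function $\Gamma$ is increasing. We also have $n\gamma_n(a)\le a$ and $\beta=1-\alpha+\gamma_n(\alpha)$.

**Lemma B.3.** *Let $a<1$, $N\ge2$, and $\Lambda=\gamma_n(a)\log N$. The solution of (2) satisfies*

$$\Lambda-\frac{b\,n\gamma_n(a)}a\le G(z_0)\le\Lambda \tag{8}$$

*and $e^{z_0}-1\asymp\Gamma(\Lambda)$. The constant in the upper bound is locally uniform in $a$.*

*Proof.* By (6), the sum $\sum_{k<n}G(z_k)$ equals $aG(z_0)/\gamma_n(a)$ and lies between $a\log N-nb$ and $a\log N$. This proves (8). Continue the orbit $z_k$ to all $k\ge0$, so that

$$1/z_0=1/z_j+\sum_{k<j}q(z_k). \tag{9}$$

*Upper bound.* We have $z_0\le\Lambda+b$, which suffices if $\Lambda\ge a$. Otherwise let $j=\lfloor\log_{1/a}(1/\Lambda)\rfloor\ge1$. Then $G(z_j)\le1$, so $z_0<\dots<z_j\le1+b$. On $[0,1+b]$, the function $q$ has a positive lower bound that is locally uniform in $a$. By (9), $e^{z_0}-1\lesssim z_0\lesssim1/j\lesssim\Gamma(\Lambda)$.

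*Lower bound.* First suppose $n\le a\log N/(2b)$. Then (8) gives $z_0\ge G(z_0)\ge\max\{\Lambda/2,\Lambda-b\}$, which suffices if $\Lambda\ge1$. If $\Lambda<1$, take $j=\lceil\log_{1/a}(2/\Lambda)\rceil$. Then $z_j\ge G(z_j)\ge1$, and (9) gives $1/z_0\lesssim1+\log(1/\Lambda)$.

Now suppose $n>a\log N/(2b)$. Since $z_{n-1}\ge(a\log2)/n$, (9) gives $1/z_0\lesssim n$. On the other hand, $\Lambda\le2bna^{n-1}$, so $\Gamma(\Lambda)\lesssim1/n$. $\square$

**Lemma B.4.** *For the $(a,N)$-knots with $N\ge2$, and for $0<\alpha\le a$, put*

$$Q_\alpha=\sum_{i<n}d_i(x_i^{-\alpha}-x_{i+1}^{-\alpha})+d_{n-1}N^{-\alpha}.$$

*If $a=1$, then $Q_1\le2\Delta_n+1$. If $a<1$, then*

$$Q_\alpha\lesssim N^{1-\alpha}\Gamma(\Lambda),\qquad 1+\Delta_n\gtrsim N^{1-a}\Gamma(\Lambda).$$

*The first of these constants is locally uniform in $a$.*

*Proof.* Since $x^{-a}$ lies below its chords, cell $i$ contributes at least $\frac12d_i(x_i^{-a}-x_{i+1}^{-a})$ to $\Delta_n$. Thus $Q_a\le2\Delta_n+d_{n-1}N^{-a}$, which settles the case $a=1$.

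For $a<1$, we have $d_{n-1}=N(1-e^{-z_0/a})\le N(e^{z_0}-1)/a$. Together with (5) and Lemma B.3, this gives $Q_a\lesssim N^{1-a}\Gamma(\Lambda)$. Integrating $\alpha x^{-\alpha-1}\le N^{a-\alpha}ax^{-a-1}$ over each cell gives $Q_\alpha\le N^{a-\alpha}Q_a$.

For the lower bound, the first cell gives $\Delta_n\ge\frac12(x_1-1)(1-x_1^{-a})$, so $x_1\lesssim1+\Delta_n$. By (5), $N^{1-a}(e^{z_0}-1)\lesssim1+\Delta_n$. Now apply Lemma B.3. $\square$

**Connection to retraining.** Let $f=f_{\alpha,C}$ and $t_C=C^{1/\alpha}<T$. For at most $S$ real update times $\sigma$, put $I(\sigma)=\int_0^Tf(\sigma(u))\,du$. Moving updates from $(0,t_C)$ to $t_C$ does not change $I$. Rescaling by $t_C$ therefore gives

$$\min_\sigma I(\sigma)=t_C\big(1+V_n(\alpha,T/t_C)\big).$$

For integer update times, $I(\sigma)=\sum_{u<T}f(\sigma(u))$. By Lemma A.2, every rule satisfies

$$\mathrm{Risk}(\Phi,\mathsf E_f)\ge t_C\big(1+V_n(\alpha,T/t_C)\big). \tag{10}$$

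## C Proof of Theorem 3.3

Put $K=2\max\{1,C\}$ and $F(u)=K(1+u)^{-\alpha}$, so that $f\le F$. By Lemma B.1, the sequence $\tau_i=x_i-1$ in the theorem is a grid, and $D(\tau,F)=KQ_\alpha$. Lemma A.1 bounds the regret of its shifted schedule by $\frac32KQ_\alpha$.

Conversely, $R_{\rm full}(\mathsf E_f)\le1+\int_0^Tf$. By (10), every rule has regret at least $t_C\Delta_n(\alpha,T/t_C)-1$ in $\mathsf E_f$. This regret is also nonnegative, by Lemma A.2. Hence

$$1+\mathrm{Reg}_{S,T}(f)\gtrsim1+\Delta_n(\alpha,T/t_C).$$

**Power-law regime.** Write $\gamma_n=\gamma_n(\alpha)$. By Lemma B.4, it remains to estimate $N^{1-\alpha}\Gamma(\gamma_n\log N)$ for $N=T+1$ and $N=T/t_C$. For large $T$, the difference between $\gamma_n\log N$ and $\gamma_n\log T$ is bounded, and their ratio lies in $[1/2,2]$. We may therefore replace $N$ by $T$. Since $\gamma_n\asymp\alpha^n$,

$$\log\frac1{\gamma_n\log T}=(S-S_\star)\log(1/\alpha)+O(1).$$

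Consequently,

$$T^{1-\alpha}\Gamma(\gamma_n\log T)\asymp\frac{T^\beta}{1+(S-S_\star)_+}, \tag{11}$$

with constants depending only on $\alpha$. This proves (i).

**Logarithmic regime.** Here $\Delta_n(1,e^y)=n(e^w-1-w)$ with $w=y/n$. Its derivative in $y$ satisfies

$$0\le e^w-1\le2(e^w-w)\le2(1+\Delta_n).$$

Changing $N$ by a constant factor thus changes $1+\Delta_n(1,N)$ by at most a constant factor, uniformly in $n$. Together with $Q_1\le2\Delta_n+1$, this proves (ii). $\square$

## D Proof of Theorem 3.5

**Minimax risk.** The lower bound is (10). For the upper bound, let $\sigma$ consist of the real times $t_Cx_i$, $1\le i\le S$. After rounding up, the last update by integer time $u$ is $\lceil\sigma(u)\rceil$. The risk on $\mathcal P(f)$ is therefore at most

$$\sum_{u<T}f(\sigma(u))\le I(\sigma)+1,$$

because $u\mapsto f(\sigma(u))$ is non-increasing with values in $[0,1]$. Lemma B.1 gives the formula for $V$.

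**Limiting ratio.** The hypothesis forces $n\to\infty$. Hence $\gamma_n(\alpha)\log N\to\lambda$ and $n\gamma_n(\alpha)\to0$. By (8), $z_0\to G_\alpha^{-1}(\lambda)$. Since $R_f\sim t_CN^{1-\alpha}/(1-\alpha)$, it remains to show that $e^{z_n}=o(N^{1-\alpha})$.

The function $z/\alpha-\varphi_\alpha(z)$ is concave, strictly increasing, and zero at $0$. By (2),

$$\log\big(N^{1-\alpha}e^{z_0-z_n}\big)=\sum_{k<n}\Big(\frac{z_k}\alpha-\varphi_\alpha(z_k)\Big)\gtrsim\sum_{k<n}\min\{z_k,1\}.$$

Suppose the last sum stayed below a constant $J$ along a subsequence. At most $J$ of $z_0,\dots,z_{n-1}$ would then exceed one. Since $z_k<z_{k+1}\le z_k/\alpha$, each would be at most $\alpha^{-J}\max\{z_0,1\}$. This would bound $\sum_{k<n}z_k=\alpha\log N$, a contradiction. The sum therefore diverges, as required.

**Exact budget.** Let $s=S_\star+\kappa_\alpha(\varepsilon)$, so that

$$(1-\alpha)\alpha^{S+1}\log T=\alpha^{S-s}G_\alpha(\log(1+\varepsilon)).$$

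Fix $\delta>0$. For $S=\lceil s+\delta\rceil$, the factor $\alpha^{S-s}$ lies in $[\alpha^{1+\delta},\alpha^\delta]$. Applying the limiting ratio along subsequences gives $\limsup \mathrm{Risk}_{S,T}(f)/R_f<1+\varepsilon$. For $S=\lceil s-\delta\rceil-1$, the factor lies in $[\alpha^{-\delta},\alpha^{-1-\delta}]$, and the limit inferior exceeds $1+\varepsilon$.

The minimax risk is non-increasing in $S$. The least budget therefore lies between $\lceil s-\delta\rceil$ and $\lceil s+\delta\rceil$ for large $T$. Finally, (7) gives the asymptotics of $\kappa_\alpha(\varepsilon)$. $\square$

## E Proof of Theorem 3.6

Write $\nu=\log T$. In this appendix, constants and thresholds for $T$ depend only on $\alpha$. Note that $c,C=m^{o(1)}$ and $M=T^{o(1)}$. The update counts are immediate from Algorithm 1.

**Step 1: estimating the exponent.** Let $p=L(m)$ with one pilot, and $p=L(m)-L(M)$ with two. On the event (3), for large $T$,

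$$\tfrac12c\,m^{-\alpha}\le p\le Cm^{-\alpha}.$$

With one pilot, condition on the history up to time $m$. The multiplicative Chernoff bound gives $|\hat p-p|\le p/2$ except with probability $2e^{-mp/12}$. This is at most $1/T$ whenever $p\ge\frac12cm^{-\alpha}$.

With two pilots, each average has at least $M/2$ terms. Apply Hoeffding's inequality to each, conditionally on the preceding history. Except with probability $4T^{-4}$, we get $|\hat p-p|\le4\sqrt{\nu/M}$, which is at most $p/2$ on (3).

Thus there is an event of probability at least $1-2/T$ on which (3) holds and

$$\left|\frac{\log(1/\hat p)}{\log m}-\alpha\right|\le\frac{\nu^{1/7}+\log4}{\nu^{2/3}}\le\nu^{-1/2}.$$

On this good event,

$$\alpha\le a\le\alpha+2\nu^{-1/2}. \tag{12}$$

**Step 2: conditioning on the data.** Each example is independent of the past, so the risk equals $\mathbb E\sum_{u<T}L(\sigma(u))$, where $\sigma$ is the actual schedule. The complement of the good event contributes at most $2$ to either the risk or the regret. Fix the data and the oracle's seeds in the good event. Then $a$ and $L$ are fixed, while $U$ remains uniform.

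Define $g(u)=L(2M)-L_\infty$ for $M<u<2M$, and $g(u)=L(u)-L_\infty$ for all other integers $u\in[M,T)$. By (3), $0\le g(u)\le Cu^{-\alpha}$. Let $\pi(u)$ be the last planned time not exceeding $u$, or $M$ if there is none. All planned times exceed $M$. Hence, for $u\ge2M$, the deployed predictor has risk $L_\infty+g(\pi(u))$, and

$$\sum_{u<T}L(\sigma(u))\le2M+(T-2M)L_\infty+\sum_{u=M}^{T-1}g(\pi(u)). \tag{13}$$

**Step 3: the regret.** For the shifted version, apply Lemma A.1 to $v\mapsto g(M+v)$, with horizon $T-M$ and $F(v)=C(M+v)^{-\alpha}$. The grid has gap $CM^{1-\alpha}Q_\alpha$. By (13) and Lemma B.4,

$$\mathbb E_U\sum_{u<T}\big(L(\sigma(u))-L(u)\big)\le3M+O\big(CT^{1-\alpha}\Gamma(\Lambda')\big),\qquad \Lambda'=\gamma_n(a)\log(T/M).$$

We compare $\Lambda'$ with $\Lambda=\gamma_n(\alpha)\nu$. If $n\le\nu^{1/7}$, then (12) and $\log M\ge\nu^{2/3}$ give

$$\Lambda'/\Lambda\le(a/\alpha)^n(1-\nu^{-1/3})\le\exp\big(2\nu^{-5/14}/\alpha-\nu^{-1/3}\big)\le1.$$

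If $n>\nu^{1/7}$, then $\log(1/\Lambda')\asymp n\asymp\log(1/\Lambda)$. In both cases $\Gamma(\Lambda')\lesssim\Gamma(\Lambda)$. Averaging over the data and using (11) proves (ii) and (iii).

**Step 4: the leading constant.** Consider the plain version with $L_\infty=0$. Use (13), the rounding argument of Appendix D, and $u^{-\alpha}\le u^{-a}$ on $(0,1]$. These give

$$\sum_{u<T}L(\sigma(u))\le2M+1+CT^{1-\alpha}v_n(a,T/M).$$

With $N=T/C^{1/\alpha}$, (10) gives $\mathrm{Risk}_{S,T}(f_{\alpha,C})\ge CT^{1-\alpha}v_n(\alpha,N)$. Moreover, $v_n(\alpha,N)\ge(1-N^{\alpha-1})/(1-\alpha)$ and $M=o(CT^{1-\alpha})$. It suffices to prove, uniformly in $n$ and in $a$ satisfying (12), that

$$v_n(a,T/M)\le v_n(\alpha,N)+o(1). \tag{14}$$

If $n>\nu^{1/7}$, then (5) and Lemma B.3 give $v_n(a,T/M)\le(1+O(1/n))/(1-a)$. This proves (14) in that case.

Suppose $n\le\nu^{1/7}$. Write the $(\alpha,N)$-knots in decreasing order as $Ne^{-y_k}$, where $0=y_0<\dots<y_n=\log N$. Then

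$$v_n(\alpha,N)=\sum_{k<n}e^{\alpha y_{k+1}-y_k}\big(1-e^{-(y_{k+1}-y_k)}\big).$$

Put $\theta=\alpha/a$, $\eta=1-\theta^n=O(\nu^{-5/14})$, and $y_k'=\theta^ky_k$. By (2), the increments of $y_k$ increase, so $y_{k+1}\ge(1+1/n)y_k$. Since $\theta(1+1/n)>1$ for large $T$, the sequence $y'_k$ is increasing. It also satisfies

$$y'_{k+1}-y'_k\le y_{k+1}-y_k,\qquad ay'_{k+1}-y'_k=\theta^k(\alpha y_{k+1}-y_k).$$

For every real $w$, convexity gives $e^{\theta^kw}\le\theta^ke^w+1-\theta^k\le e^w+\eta$. Using the partition $e^{-y'_k}$ with exponent $a$, we obtain

$$v_n(a,e^{y'_n})\le v_n(\alpha,N)+n\eta=v_n(\alpha,N)+O(\nu^{-3/14}).$$

Finally,

$$y'_n=(1-\eta)\log N\ge\nu-O(\nu^{9/14})\ge\nu-\nu^{2/3}\ge\log(T/M).$$

Monotonicity of $v_n$ in its second argument gives (14) and proves (i). $\square$

## F Proof of Theorem 3.7

Let $\mathsf E_j$ be the environment of Lemma A.2 for $g=f_{\alpha_j,1}$. Both environments have the same data distribution and the same initial predictor, which always errs. The first update time $\sigma_1$, taken to be $T$ if there is no update, therefore has the same law in both.

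Put $\beta_j=1/(1+\alpha_j+\dots+\alpha_j^S)$ and choose $x\in(\beta_2,\beta_1)$. Theorem 3.5(i) and Lemma B.3 give $\mathrm{Risk}_{S,T}(f_{\alpha_j,1})=O(T^{\beta_j})$.

If $\Pr(\sigma_1>T^x)\ge1/2$, the risk in $\mathsf E_2$ is at least $T^x/2$. This exceeds $T^{\beta_2}$ by a polynomial factor.

Otherwise $\sigma_1\le T^x$ with probability at least $1/2$. The remaining updates divide $[\sigma_1,T]$ into at most $S$ cells. Lemma A.2, the monotonicity of $v_S$, and the lower bound in Lemma B.4 give, for large $T$,

$$\mathrm{Risk}(\Phi,\mathsf E_1)\ge\tfrac12T^{1-\alpha_1}v_S(\alpha_1,T^{1-x})\gtrsim T^{1-\alpha_1+(1-x)\gamma_S(\alpha_1)}.$$

Since $(1-\beta_1)\gamma_S(\alpha_1)=\gamma_{S+1}(\alpha_1)$, the last exponent equals $\beta_1+(\beta_1-x)\gamma_S(\alpha_1)$. The theorem follows with any

$$0<\delta<\min\{x-\beta_2,\ (\beta_1-x)\gamma_S(\alpha_1)\}.\qquad\square$$
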